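# Learning with Queries under Persistent Noise of Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson, Shamir and Shwartzman used statistical queries on correlated pairs of points to make membership-query algorithms robust against persistent classification noise. Their analysis assumes independent noise variables. We ask how much of this independence is needed. To a learning problem we attach two numbers:

(1) The least order $r$ of statistical queries which learn it while giving negligible weight to every single point.

(2) The least $k\ge 2$ for which it can be learned, by any method, under almost $k$-wise independent persistent noise.

We prove that one number is finite if and only if the other is, and that the pairs which occur are exactly those with $k$ even and $r<k\le 2r$. In particular, pairwise independent noise can be tolerated exactly when first order queries suffice, and every further order adds power. DNF needs pairwise independence, parities need 4-wise independence, and polynomials of degree $d$ over $\mathbb F_2$ need $2^{d+1}$-wise independence.

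*Key words:* Machine Learning, Statistical Query, Membership Query, Persistent Noise, Limited Independence

## 1 Introduction

How independent must a teacher's mistakes be, if a learner is to see through them? Under "persistent classification noise" [9], a membership query at $x$ returns $f(x)\xi(x)$. Here $f$ is the target, and the random sign function $\xi$ is drawn once. Since repeating a question is useless, the learner must compare labels at different points. It then matters how the errors at those points are related.

Jackson, Shamir and Shwartzman [13], following [20], gave a general method for this model. They extend the statistical queries [SQ] of Kearns [15] to expectations over *pairs* of points, drawn from a distribution of the learner's choice. If separate draws rarely share a point, these expectations can be evaluated despite independent persistent noise. This gives robust forms of the Goldreich–Levin algorithm [10] and of Jackson's Harmonic Sieve [12]. Bshouty and Feldman [4] later studied first order queries over chosen distributions, with persistent noise as one application. Lange and Qiao [16] use related queries to study testable learning.

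In these works, a formulation by statistical queries is a sufficient condition for some form of robustness. We show that it is also necessary when the noise has only bounded independence. Moreover, the *order* of the queries, that is, the number of points in a tuple, controls the degree of independence required.

(1) Queries of order $r$ can be evaluated under almost $2r$-wise independent noise.

(2) Any learner which tolerates almost $k$-wise independent noise can be replaced by one which asks only statistical queries of order $k-1$. This holds even if the original learner reads the entire noisy truth table.

(3) An odd degree of independence is worth no more than the even degree below it.

(4) There is no other constraint: every pair of values allowed by (1)–(3) occurs.

The main contributions are (2) and (4). The variance of a query of order $r$ involves $2r$ noise variables, so one might expect the answer always to be $2r$. This is true for $r\le2$ and false for every larger $r$. For instance, there is a class which needs third order queries and yet tolerates 4-wise independent noise.

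By (4), the orders form a strict hierarchy for learning under a fixed distribution. This depends on the freedom to correlate the points of a tuple. For tuples of independent examples from a fixed distribution, every constant order reduces to order one. This was shown by Blum, Kalai and Wasserman [2] for weak learning and by Feldman and Ghazi [8] in general. The strict hierarchy found in [8] concerns distribution-independent learning.

The simulation in (1) is efficient. The converse (2), like the usual characterizations of SQ learning [7,22], bounds the number and tolerance of the queries but not the running time.

Section 2 defines the models and states the main theorem. Section 3 proves (1) and (3), Section 4 proves (2), and Section 5 proves (4). Section 6 treats polynomials, parities and DNF.

## 2 Smooth queries, noise models

Let $X$ be a finite domain with a known distribution $\mathbf D$, and let $\Phi$ be a class of $\pm1$-valued functions on $X$. The distance between $f$ and $g$ is $\mathbf D(f\ne g)$. For a real function $u$ and a set $S\subseteq X$ we write $u_S=\prod_{x\in S}u(x)$.

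A *query of order $r$* is given by:

(i) A functional $F:X^r\times\{-1,1\}^r\to[-1,1]$;

(ii) A distribution $\mathbf Q$ on $X^r$.

Its value on $f$ is the expectation $\mathbf QFf=\mathbf Q[F(x_1,\dots,x_r,f(x_1),\dots,f(x_r))]$. An answer is *admissible* if it is within the tolerance $\tau$ of this value. Points may repeat in a tuple, so order $r$ includes all lower orders. An SQ algorithm learns $\Phi$ with error $\epsilon$ if, for every target and all admissible answers, its output is within distance $\epsilon$ of the target.

The query is *$\lambda$-smooth* if each $x\in X$ occurs in a $\mathbf Q$-random tuple with probability at most $\lambda$. This quantifies the condition on collisions in [13]; the name is borrowed from coding theory [14]. Without some such condition, an SQ could simply be a membership query.

It is convenient to describe the noise rate $\eta$ by $\rho=1-2\eta$. A random function $\xi:X\to\{-1,1\}$ is a *$(k,\beta,\rho)$-noise* if

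$$|\mathbf E\,\xi_S-\rho^{|S|}|\le\beta\rho^{|S|}\qquad\text{for all } 1\le|S|\le k. \tag{2.1}$$

For $\beta=0$ this is exact $k$-wise independence. A learner under $(k,\beta,\rho)$-noise knows these parameters and has membership access to $f\xi$. It has error $\epsilon$ and failure probability $\delta$ if, for every $f\in\Phi$ and every law of $\xi$ satisfying (2.1), its output is within $\epsilon$ of $f$ with probability at least $1-\delta$.

The learner can lower $\rho$ without changing $\beta$, by adding independent persistent flips of its own. Hence a learner for a given $\rho$ also serves for all larger values.

A *learning problem* is a sequence $(X_n,\mathbf D_n,\Phi_n)$ with $\log|\Phi_n|$ polynomial in $n$. We usually omit the index.

**Order.** $\operatorname{ord}(\Phi)$ is the least $r\ge1$ with the following property. For every $a>0$ there is a $b$ such that, for every $c>0$ and all large $n$, the class is learnable with error $n^{-a}$ from $n^b$ queries of order $r$ and tolerance $n^{-b}$, all of them $n^{-c}$-smooth.

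**Independence.** $\operatorname{ind}(\Phi)$ is the least $k\ge2$ with the following property. For every $a>0$ there is a $b$ such that, for every $c>0$ and all large $n$, the class is learnable under $(k,n^{-b},n^{-c})$-noise, with error and failure probability $n^{-a}$, from polynomially many membership queries.

If there is no such number, the value is $\infty$. Thus the first definition asks for a fixed polynomial tolerance while collisions become negligible. The second asks for a fixed polynomial slack in (2.1) while the noise rate approaches $1/2$.

**Theorem 2.1** *$\operatorname{ord}(\Phi)$ is finite if and only if $\operatorname{ind}(\Phi)$ is finite. A pair of positive integers $(r,k)$ equals $(\operatorname{ord}(\Phi),\operatorname{ind}(\Phi))$ for some learning problem if and only if*

$$k\text{ is even}\qquad\text{and}\qquad r<k\le 2r. \tag{2.2}$$

The proof occupies Sections 3–5. It applies unchanged if the number of membership queries is left unlimited.

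We need a way of manufacturing noise. The *rounding* of a function $z:X\to[-1,1]$ is a table of signs which, given $z$, are independent with means $z(x)$.

**Lemma 2.2** *Fix $f\in\Phi$. Let $w$ be a random real function with $|f+w|\le1/\rho$ everywhere and $|\mathbf Ew_S|\le2^{-k}\beta$ for $1\le|S|\le k$. Then the rounding of $\rho(f+w)$ equals $f\xi$ for a $(k,\beta,\rho)$-noise $\xi$.*

PROOF. We have

$$\rho^{-|S|}\mathbf E\xi_S=f_S\,\mathbf E(f+w)_S=1+\sum_{\emptyset\ne T\subseteq S}f_T\,\mathbf Ew_T .\qquad\square$$

**Lemma 2.3** *Let $g$ be drawn from a distribution $\pi$ on $\Phi$, and let $h$ be a random real function independent of $g$. Suppose that $|g+h|\le1/\rho-1$ everywhere and $|\mathbf E(g+h)_S|\le2^{-k}\beta$ for $1\le|S|\le k$. If $\Phi$ is learnable under $(k,\beta,\rho)$-noise with error $\epsilon$ and failure probability $\delta$, then*

$$(\pi\times\pi)\{(f,g):\mathbf D(f\ne g)>2\epsilon\}\le2\delta. \tag{2.3}$$

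PROOF. Draw $f,g,h$ independently, with $f$ also from $\pi$. Run the learner on the rounding of $\rho(f+g+h)$. Conditioned on $f$, this is a legal noisy table for $f$ by Lemma 2.2. By symmetry, conditioned on $g$ it is a legal noisy table for $g$. So with probability at least $1-2\delta$ the output is within $\epsilon$ of both. $\square$

## 3 Smooth queries, evaluation under dependent noise

We first write the compensating functional of [13] for an arbitrary order. For a fixed tuple $\mathbf x$, expand $F$ in the labels of the *distinct* points of $\mathbf x$:

$$F(\mathbf x,f(x_1),\dots,f(x_r))=\sum_{S\subseteq\{x_1,\dots,x_r\}}\hat F_S(\mathbf x)f_S. \tag{3.1}$$

By Parseval's identity, $|\hat F_S(\mathbf x)|\le1$ and $\sum_S|\hat F_S(\mathbf x)|\le2^{r/2}$. For a noisy table $\ell=f\xi$ put

$$F^{comp}(\mathbf x,\ell)=\sum_S\hat F_S(\mathbf x)\rho^{-|S|}\ell_S. \tag{3.2}$$

In [13], adaptivity is handled by uniform convergence over all possible queries. Bounded independence gives tails too weak for that. Instead we round the answers to a randomly shifted grid, a device of Saks and Zhou [19] which was applied to SQs in [11].

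**Theorem 3.1** *Let an algorithm ask $q$ queries of order $r$ and tolerance $\tau$, all $\lambda$-smooth. Under $(2r,\beta,\rho)$-noise, a run with admissible answers can be simulated using $qrM$ membership queries. The simulation fails with probability at most $q\sigma/\tau$, where*

$$\sigma^2=2^r\left[3\beta+(4r\lambda+1/M)\rho^{-2r}\right]. \tag{3.3}$$

PROOF. First fix one query. Put $z=\ell/\rho$, so that $|\mathbf Ez_S-f_S|\le\beta$ for $|S|\le2r$. If $S,T$ are disjoint and of size at most $r$, expanding the product gives

$$|\mathbf E(z_S-f_S)(z_T-f_T)|\le3\beta .$$

Let $e(\mathbf x)=\sum_S\hat F_S(\mathbf x)(z_S-f_S)$ be the difference between (3.2) and (3.1). For tuples without a common point, $|\mathbf E\,e(\mathbf x)e(\mathbf x')|\le3\cdot2^r\beta$. For arbitrary tuples, $|e(\mathbf x)e(\mathbf x')|\le4\cdot2^r\rho^{-2r}$. Two independent draws from $\mathbf Q$ share a point with probability at most $r\lambda$. Hence

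$$\mathbf E_\xi(\mathbf Qe)^2\le2^r(3\beta+4r\lambda\rho^{-2r}).$$

Given $\xi$, the average of $F^{comp}$ over $M$ draws has mean $\mathbf QFf+\mathbf Qe$ and variance at most $2^r\rho^{-2r}/M$. So it estimates $\mathbf QFf$ with mean square error at most $\sigma^2$.

Now choose independent uniform shifts $\theta_1,\dots,\theta_q\in[0,\tau)$. Answer the $i$th query by rounding its estimate down to the grid $\theta_i+\tau\mathbb Z$. Compare this with the ideal run, in which the exact values are rounded.

The ideal answers are admissible, and the $i$th ideal query is independent of $\xi$ and of $\theta_i$. Two numbers at distance $\Delta$ are rounded differently with probability at most $\Delta/\tau$. So the two runs first diverge at step $i$ with probability at most $\sigma/\tau$. $\square$

Suppose $q,1/\tau\le n^b$, and take $\beta=n^{-4b-2a-1}$. For any $\rho=n^{-c}$ we may choose $\lambda$ and $1/M$ below $\beta\rho^{2r}$. The failure probability is then below $n^{-a}$ for large $n$. Therefore

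$$\operatorname{ind}(\Phi)\le2\operatorname{ord}(\Phi). \tag{3.4}$$

**Theorem 3.2** *Let $k\ge3$ be odd and $\rho\le1/3$. A learner under $(k,\beta,\rho)$-noise with failure probability $\delta$ yields a learner under $(k-1,4^{-k}\beta,3\rho)$-noise with failure probability $2\delta$. The error and the number of queries are unchanged. Consequently $\operatorname{ind}(\Phi)$ is never odd.*

PROOF. The new learner flips each label persistently and independently with probability $1/3$, and runs the old learner.

Let $\xi$ be a $(k-1,4^{-k}\beta,3\rho)$-noise and put $u=f\cdot(\xi/(3\rho)-1)$. Expanding the product gives $|\mathbf Eu_S|\le2^{-k}\beta$ for $1\le|S|<k$. Let $s$ be an independent uniform sign and $w=su$. Then $\mathbf Ew_S=\mathbf Eu_S$ for even $|S|$, and $\mathbf Ew_S=0$ for odd $|S|$, including $|S|=k$. Also $|f+w|\le2+1/(3\rho)\le1/\rho$.

By Lemma 2.2, the old learner fails on the rounding of $\rho(f+w)$ with probability at most $\delta$. Conditioned on $s=1$, it fails with probability at most $2\delta$. But in that case the table is the rounding of $f\xi/3$, which is what the new learner supplies. $\square$

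## 4 Noise tolerance, extraction of queries

In this section we prove the converse to Theorem 3.1. Throughout, $C$ denotes a constant at least 1 which depends only on $k$ and may change from line to line.

Only queries of a very simple kind will be needed. A *matching query of size $L$* has value

$$P(f)=\frac1L\sum_{i=1}^L\sigma_if_{B_i}, \tag{4.1}$$

where the $\sigma_i$ are signs and the $B_i$ are disjoint nonempty sets of size at most $k-1$. It has order $k-1$ and is $(1/L)$-smooth.

**Theorem 4.1** *For each $k\ge2$ there is a $c_k>0$ such that the following holds. Let $0<\beta\le1$, let $L$ be a positive integer, and let $\rho\le c_kL^{-(k-1)}$. Suppose that $\Phi$ is learnable under $(k,\beta,\rho)$-noise with error $\epsilon$ and failure probability $1/5$, using any number of membership queries. Then $\Phi$ is learnable with error $4\epsilon$ from at most $1+(c_k\beta)^{-1}\ln|\Phi|$ matching queries of size $L$ and tolerance $c_k\beta$.*

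Note that $L$ affects neither the tolerance nor the number of queries. Taking $L=\lceil n^c\rceil$ and $\rho=n^{-ck}$, we get for finite $\operatorname{ind}(\Phi)$ that

$$\operatorname{ord}(\Phi)\le\operatorname{ind}(\Phi)-1. \tag{4.2}$$

The idea is to disguise a second target as noise. The correlations among its values must then be cancelled, and there may be exponentially many of them. We show that if no matching query is informative, each point takes part in only a bounded number of significant correlations, provided these are measured by cumulants.

For a random real function $u$ and a nonempty set $S$, the joint cumulant is

$$\kappa_S(u)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{T\in\mathcal P}\mathbf Eu_T, \tag{4.3}$$

where $\mathcal P$ ranges over the partitions of $S$. We use three standard facts [21]:

- $\mathbf Eu_S=\sum_{\mathcal P}\prod_{T\in\mathcal P}\kappa_T(u)$.
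- $\kappa_S(u+u')=\kappa_S(u)+\kappa_S(u')$ if $u$ and $u'$ are independent.
- $\kappa_S(u)=0$ if $S$ splits into two nonempty parts on which the restrictions of $u$ are independent.

We also use the sunflower lemma [6]. Among more than $j!\,m^j$ distinct sets of size $j$, there are $m$ whose pairwise intersections all equal one set, the *kernel*. The remainders of these $m$ sets, the *petals*, are disjoint.

**Lemma 4.2** *Let $g$ be a random $\pm1$-valued function and $0<\gamma\le1$. Suppose that $|\operatorname{Cov}(g_A,P(g))|\le\gamma$ for all $A\subseteq X$ and all matching queries $P$ of size $L$. Then there is a random function $h$, independent of $g$, such that*

$$|g+h|\le CL^{k-1}\ \text{ everywhere},\qquad|\mathbf E(g+h)_S|\le C\gamma\ \text{ for }1\le|S|\le k. \tag{4.4}$$

PROOF. Let $|S|\le k$ and split $S$ into nonempty parts $K,K'$. Obtain $g'$ from $g$ by taking its values on $K'$ from an independent copy. Then $\kappa_S(g')=0$, and for $T\subseteq S$,

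$$\mathbf Eg_T-\mathbf Eg'_T=\operatorname{Cov}(g_{T\cap K},g_{T\cap K'}).$$

Since (4.3) is a fixed polynomial in moments lying in $[-1,1]$, there is a constant $C_1=C_1(k)$ with

$$|\kappa_S(g)|\le C_1\max_{A\subseteq K,\ B\subseteq K'}|\operatorname{Cov}(g_A,g_B)|. \tag{4.5}$$

Let $H$ be the family of sets $S$ with $2\le|S|\le k$ and $|\kappa_S(g)|>C_1\gamma$. We claim that each point lies in at most $k!\,(2^kL)^{k-1}$ members of $H$.

Suppose that $x$ lies in more. Then for some $j$ it lies in more than $(j-1)!\,(2^kL)^{j-1}$ members of size $j$. Remove $x$, apply the sunflower lemma, and restore $x$. We obtain a sunflower in $H$ with a nonempty kernel $K$ and $2^kL$ nonempty petals, each of size at most $k-1$.

By (4.5), the $i$th petal has a subset $B_i$ such that $|\operatorname{Cov}(g_{A_i},g_{B_i})|>\gamma$ for some $A_i\subseteq K$. In particular $B_i$ is nonempty. At least $L$ petals have the same $A_i=A$. Form (4.1) from $L$ of them, taking for $\sigma_i$ the signs of the covariances. Then $\operatorname{Cov}(g_A,P(g))>\gamma$, a contradiction. This proves the claim.

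We cancel each member of $H$ by a random vector with a prescribed parity; such vectors are also used to correct moments in [1]. For $S\in H$, let $h^S$ vanish outside $S$. On $S$, let it be $|\kappa_S(g)|^{1/|S|}$ times a sign vector chosen uniformly among those with product $-\operatorname{sign}\kappa_S(g)$.

For nonempty $T$, the moment $\mathbf Eh^S_T$ equals $-\kappa_S(g)$ if $T=S$, and is zero otherwise. By (4.3), the same holds for $\kappa_T(h^S)$. Take the $h^S$ independent of each other and of $g$, and set

$$h=-\mathbf Eg+\sum_{S\in H}h^S .$$

Since $|\kappa_S(g)|\le C$, the claim gives the first bound in (4.4). By additivity, the cumulants of $g+h$ vanish on singletons and on $H$. On the other sets of size at most $k$ they are at most $C_1\gamma$ in absolute value. Expressing moments by cumulants gives the second bound. $\square$

PROOF OF THEOREM 4.1. Let $C$ be the constant in (4.4), and put $\gamma=2^{-k}\beta/C$. For small $c_k$ we have $CL^{k-1}\le1/\rho-1$.

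As in other characterizations of SQ learning [7,22], the algorithm eliminates candidates. It keeps the set $V$ of members of $\Phi$ which agree with all answers so far to within $\gamma/4$. The target always belongs to $V$. Call an ordered pair in $V$ *far* if its distance exceeds $4\epsilon$. If there are no far pairs, output any member of $V$.

Otherwise let $\pi$ be the law of the first member of a uniformly random far pair. By symmetry it is also the law of the second. A ball of radius $2\epsilon$ contains at most one member of each far pair, so its $\pi$-measure is at most $1/2$. Thus the left side of (2.3) is at least $1/2$, which exceeds $2/5$.

By Lemmas 2.3 and 4.2, there must be a set $A$ and a matching query $P$ of size $L$ with $|\operatorname{Cov}_\pi(g_A,P(g))|>\gamma$. Ask $P$ with tolerance $\gamma/4$. Let $y$ be the answer, truncated to $[-1,1]$, and let $\theta=\pi\{|P(g)-y|>\gamma/4\}$. Then

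$$\gamma<|\mathbf E(g_A-\mathbf Eg_A)(P(g)-y)|\le2\,\mathbf E|P(g)-y|\le\gamma/2+4\theta .$$

So more than a $\gamma/8$ fraction of the far pairs lose their first member. There are at most $|\Phi|^2$ far pairs initially, so the algorithm stops within $1+16\gamma^{-1}\ln|\Phi|$ queries. $\square$

Remark: The slack $\beta$ cannot be dropped from the definition of $\operatorname{ind}$. Let $\Phi$ consist of $2^{\lfloor n/2\rfloor}$ random functions on $\{0,1\}^n$, with $\mathbf D$ uniform. By Hoeffding's inequality, with high probability all distances exceed $1/3$, and a uniform $g\in\Phi$ has $|\mathbf Eg_S|\le2^{-n/5}$ for $1\le|S|\le n$. Lemma 2.3 with $h=0$, together with (3.4), shows that both parameters are infinite. Yet under *exactly* pairwise independent noise, the correlation of the table with each $g$ has variance at most $2^{-n}$. By Chebyshev's inequality and a union bound, the best correlated member is then the target with high probability.

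## 5 Sparse domains, attaining all pairs

By (3.4), (4.2) and Theorem 3.2, the two parameters are finite together and satisfy (2.2). It remains to construct examples. The two constant functions on $\{0,1\}^n$ give the pair $(1,2)$. The other pairs are covered by the next theorem.

**Theorem 5.1** *Let $t\ge1$, $k=2t+2$ and $t+1\le r\le2t+1$. There is a learning problem with $\operatorname{ord}(\Phi)=r$ and $\operatorname{ind}(\Phi)=k$. It is not learnable even under exactly $(k-1)$-wise independent noise of rate $1/4$.*

We restrict a dual BCH code to a random set of coordinates. The code fixes $k$, and the density of the set fixes $r$.

### 5.1 *The class*

Let $\mathbb F$ be the field with $N=2^n$ elements. Let $\Gamma$ be the additive group $\mathbb F_2\times\mathbb F^t$, of size $2N^t$. Put

$$v(x)=(1,x,x^3,\dots,x^{2t-1})\in\Gamma,$$

and call $\sum_{x\in S}v(x)$ the *sum* of a set $S\subseteq\mathbb F$. We use two classical facts [17].

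(i) *The BCH bound.* No nonempty set of at most $2t+1$ elements has sum zero.

(ii) *The Carlitz–Uchiyama bound.* If a character $\chi$ of $\Gamma$ does not depend on the first coordinate alone, then $|\sum_x\chi(v(x))|\le2t\sqrt N$. The two remaining characters give the constants $\pm1$.

By (i), a set of at most $t$ elements is determined by its sum. Hence

$$\text{at most }N^{\max(0,j-t)}\text{ sets of size }j\text{ have any given sum.} \tag{5.1}$$

Let $\alpha=t/(r-\frac12)$, so that

$$(r-1)\alpha<t<r\alpha,\qquad t/(k-1)<\alpha<1. \tag{5.2}$$

Form $X$ by keeping each element of $\mathbb F$ independently with probability $p=N^{\alpha-1}$. Let $\mathbf D$ be uniform on $X$, and let $\Phi$ consist of the functions $\chi\circ v$ restricted to $X$. This class is closed under products.

By (ii), Chernoff's bound and a union bound, with probability $1-o(1)$ we have $|X|=(1+o(1))N^\alpha$, and all nonconstant $\chi\circ v$ have mean $o(1)$ on $X$. Distinct characters then give targets at distance at least $1/3$. We fix an $X$ which has these properties and those of Lemmas 5.2 and 5.3 below.

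By (i), a uniform $g\in\Phi$ has $\mathbf Eg_S=0$ for $1\le|S|\le k-1$. Apply Lemma 2.3 with $h=0$, $\beta=0$ and any $\rho\le1/2$. It shows that under exactly $(k-1)$-wise independent noise, a learner with error below $1/6$ has failure probability at least $1/2-o(1)$. Thus $\operatorname{ind}(\Phi)\ge k$.

### 5.2 *The order*

**Lemma 5.2** *With probability $1-o(1)$, each $s\in\Gamma$ is the sum of at most $C$ subsets of $X$ of size less than $r$.*

PROOF. Let $1\le j<r$. By (5.1) and (5.2), the expected number of $j$-subsets of $X$ with sum $s$ is at most $p^jN^{\max(0,j-t)}=N^{-\Omega(1)}$. The probability that $X$ contains $m$ disjoint ones is at most the $m$th power of this. For a large constant $m$, a union bound excludes this event for all $s$ and $j$.

In a sunflower of sets with equal size and equal sum, the petals also have equal size and equal sum. So no such sunflower has $m$ petals, and the sunflower lemma finishes the proof. $\square$

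*Order $r-1$ does not suffice.* Consider a $\lambda$-smooth query of order $r-1$. Grouping the sets in (3.1) by their sums, we write its value on $\chi\circ v$ as $\sum_s\hat P(s)\chi(s)$, where $\sum_s|\hat P(s)|\le C$.

A given nonempty set is contained in the random tuple with probability at most $\lambda$. So Lemma 5.2 gives $|\hat P(s)|\le C\lambda$ for $s\ne0$. For a uniform target, the value therefore has mean $\hat P(0)$ and variance $\sum_{s\ne0}\hat P(s)^2\le C\lambda$.

Answer each of the algorithm's $q$ queries by its mean. By Chebyshev's inequality, these answers are admissible for all but a fraction $Cq\lambda/\tau^2$ of the targets. For $q,1/\tau\le n^b$ and $\lambda=n^{-3b-1}$, this fraction is $o(1)$. But one hypothesis cannot be within $1/7$ of two targets.

*Order $r$ suffices.* Call $s\in\Gamma$ *rich* if it is the sum of at least $\binom{|X|}{r}/(3|\Gamma|)$ subsets of $X$ of size $r$. By (5.2), this number is $N^{\Omega(1)}$. By Lemma 5.2, each point lies in at most $C$ of these subsets. Hence the product of the labels on a random one of them is an $N^{-\Omega(1)}$-smooth query. Its value on $\chi\circ v$ is $\chi(s)$, which tolerance $1/2$ reveals exactly.

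A nonconstant $g=\chi\circ v$ has mean $o(1)$ on $X$. So $g_S=-1$ for at least a third of the $r$-subsets of $X$, and therefore $\chi(s)=-1$ for some rich $s$. It follows that two characters which agree on all rich elements give the same target up to sign.

We query a maximal linearly independent set of rich elements, which has at most $tn+1$ members. One first order query under $\mathbf D$ then determines the sign. Thus $\operatorname{ord}(\Phi)=r$.

### 5.3 *The independence*

We must show that $k$-wise independent noise is unlikely to correlate with any member of $\Phi$. Summing the $k$th moment bound over the class gives a term of order $|\Phi|\,|X|^{-k/2}$, which is exponentially large when $r>k/2$. This term comes from tuples with repeated points. We shall omit those tuples, and prove that what remains still dominates every correlation.

For functions on $\mathbb F$ write $\langle u,u'\rangle=N^{-1}\sum_xu(x)u'(x)$. Let $\nu$ equal $1/p$ on $X$ and $0$ elsewhere. Let $\mathcal E$ be the set of ordered $k$-tuples of *distinct* elements of $\mathbb F$ with sum zero. Define

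$$\Lambda(u_1,\dots,u_k)=\frac{|\Gamma|}{N^k}\sum_{e\in\mathcal E}\prod_{i=1}^ku_i(e_i),\qquad\Lambda(u)=\Lambda(u,\dots,u).$$

**Lemma 5.3** *With probability $1-o(1)$ over $X$, we have $\Lambda(\nu)\le C$ and*

$$\Lambda(\nu y)\ge\max_\chi\langle\nu y,\chi\circ v\rangle^k-N^{-\Omega(1)} \tag{5.3}$$

*simultaneously for all $y:X\to[-1,1]$.*

The proof follows the transference method of Conlon and Gowers [5], including their use of still sparser random sets, with the minimax argument of [18]. We give it in full because we need an exponentially small error.

PROOF. Define

$$\Lambda^*(u_2,\dots,u_k)(x)=\frac{|\Gamma|}{N^{k-1}}\sum_{e\in\mathcal E,\ e_1=x}\ \prod_{i=2}^ku_i(e_i),$$

so that $\Lambda(u_1,\dots,u_k)=\langle u_1,\Lambda^*(u_2,\dots,u_k)\rangle$. Fix $\alpha_0$ with $t/(k-1)<\alpha_0<\alpha$, and put

$$p_0=N^{\alpha_0-1},\qquad\omega=1+\nu,\qquad R=2^kt! .$$

Consider all choices of $u_2,\dots,u_k:\mathbb F\to\{0,\pm1/p_0\}$ whose supports have total size at most $9kN^{\alpha_0}$. Let $\mathcal T$ consist of the corresponding functions $\pm\Lambda^*(u_2,\dots,u_k)$, truncated to $[-R,R]$, together with all $\chi\circ v$. This family is closed under negation, does not depend on $X$, and has $\ln|\mathcal T|\le CnN^{\alpha_0}$.

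*Step 1: three small quantities.* Let

$$Z_1=\frac{|\Gamma|^2}{N^{2k-1}}\sum_{e,e'}p_0^{-(|e\cap e'|-1)}\prod_{x\in e\cup e'}\omega(x),$$

where the sum is over $e,e'\in\mathcal E$ with $e_1=e_1'$ and at least two common elements. By (5.1), $|\mathcal E|\le CN^{k-t}$, and at most $CN^{\max(0,k-j-t)}$ tuples share $j$ elements with a given one. The values $\omega(x)$ are independent with mean 2. Hence

$$\mathbf EZ_1\le C\sum_{j=2}^kN^{\max(0,t+j-k)-\alpha_0(j-1)}=N^{-\Omega(1)}, \tag{5.4}$$

because $\max(0,t+j-k)\le t(j-1)/(k-1)$ for $1\le j\le k$.

Next let $U=\Lambda^*(\omega,\dots,\omega)$ and $Z_2=\langle\omega,(U-R)_+^2\rangle$. At most $t!\,N^{k-1-t}$ tuples begin with $x$, since the last $t$ entries are determined as a set by the others. So $\mathbf EU(x)\le R$.

Two terms of $U(x)$ are independent unless their tuples share an element besides $x$. Each such element contributes a factor $\mathbf E\omega^2\le4/p_0$. Thus the average over $x$ of $\operatorname{Var}U(x)$ is at most $C\,\mathbf EZ_1$. Since tuples have distinct entries, $U(x)$ is independent of $\omega(x)$. It follows that $\mathbf EZ_2=N^{-\Omega(1)}$.

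Finally let $Z_3=\max_\varphi\langle\nu-1,|\varphi|\rangle$, where $\varphi$ ranges over the convex hull of $\mathcal T$. This hull contains $0$, so $Z_3\ge0$. Let $\sigma_x$ be independent uniform signs. The symmetrization and contraction inequalities [3], the latter applied to the 1-Lipschitz map $|\cdot|$, give

$$\mathbf EZ_3\le\frac2{pN}\,\mathbf E\max_{\varphi\in\mathcal T}\sum_{x\in X}\sigma_x\varphi(x)\le2R\sqrt{\frac{2\ln|\mathcal T|}{pN}}=N^{-\Omega(1)}.$$

The second inequality uses the standard bound $R\sqrt{2|X|\ln|\mathcal T|}$ for the expected maximum given $X$.

By Markov's inequality, with probability $1-o(1)$ all of $Z_1,Z_2,Z_3$ are $N^{-\Omega(1)}$. We may also assume $\langle\omega,1\rangle\le3$. Fix such an $X$.

*Step 2: approximation by $\mathcal T$.* We claim that whenever $|u_i|\le\max(1,\nu)$ for $2\le i\le k$, some $\varphi\in\mathcal T$ satisfies

$$\langle\omega,|\Lambda^*(u_2,\dots,u_k)-\varphi|\rangle=N^{-\Omega(1)}. \tag{5.5}$$

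Note that $|u_i|\le\omega$ and $|u_i|\le1/p_0$. Independently for all $i$ and $x$, let $\tilde u_i(x)$ be $\operatorname{sign}(u_i(x))/p_0$ with probability $p_0|u_i(x)|$, and zero otherwise. Then $\mathbf E\tilde u_i=u_i$ and $\mathbf E\tilde u_i^2\le\omega/p_0$. The expected total support is at most $3kN^{\alpha_0}$.

Write $\psi=\Lambda^*(u_2,\dots,u_k)$ and $\tilde\psi=\Lambda^*(\tilde u_2,\dots,\tilde u_k)$, so that $\mathbf E\tilde\psi=\psi$. The products belonging to $e$ and $e'$ in $\tilde\psi(x)$ are independent unless $|e\cap e'|\ge2$. In that case consider the expectation of their product, and the product of their expectations. In both, a shared element other than $x$ contributes at most $\omega/p_0$ in absolute value, whether or not it has the same position in $e$ and $e'$. An unshared element contributes at most $\omega$. Hence

$$\mathbf E\langle\omega,(\tilde\psi-\psi)^2\rangle\le2Z_1 .$$

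By Markov's inequality, some outcome has $\langle\omega,(\tilde\psi-\psi)^2\rangle\le6Z_1$ and total support at most $9kN^{\alpha_0}$. Let $\varphi\in\mathcal T$ be the truncation of this $\tilde\psi$. Since $|\psi|\le U$,

$$|\varphi-\psi|\le|\tilde\psi-\psi|+(U-R)_+ .$$

By Cauchy–Schwarz, the left side of (5.5) is at most $\sqrt{18Z_1}+\sqrt{3Z_2}$.

*Step 3: a bounded substitute for $\nu y$.* Fix $y$. Let $w$ range over $[-1,1]^{\mathbb F}$, and $\varphi$ over the convex hull of $\mathcal T$. The minimax theorem gives

$$\min_w\max_\varphi\langle\nu y-w,\varphi\rangle=\max_\varphi\left[\langle\nu y,\varphi\rangle-\langle1,|\varphi|\rangle\right]\le Z_3 .$$

So some $w$ has $|\langle\nu y-w,\varphi\rangle|\le Z_3$ for all $\varphi\in\mathcal T$.

Replace $\nu y$ by $w$ in the symmetric form $\Lambda$, one argument at a time. Each replacement changes its value by $\langle\nu y-w,\Lambda^*(u_2,\dots,u_k)\rangle$, where every $u_i$ is $\nu y$ or $w$. Since $|\nu y-w|\le\omega$, (5.5) gives

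$$|\Lambda(\nu y)-\Lambda(w)|=N^{-\Omega(1)}. \tag{5.6}$$

As $|\Lambda(w)|\le\Lambda(1)\le C$, the case $y=1$ shows that $\Lambda(\nu)\le C$.

*Step 4: restoring the repeated points.* By orthogonality of characters, $\sum_\chi\langle w,\chi\circ v\rangle^k$ is given by the formula for $\Lambda(w)$, with repeated entries allowed.

Take a zero-sum tuple with a repeated entry. Its elements of odd multiplicity number at most $k-2$ and have sum zero, so by (i) there are none. There are thus at most $CN^{k/2}$ such tuples. Because $w$ is bounded, they contribute at most $CN^{t-k/2}=C/N$ in absolute value. Since $k$ is even,

$$\Lambda(w)\ge\max_\chi\langle w,\chi\circ v\rangle^k-C/N .$$

Each $\chi\circ v$ belongs to $\mathcal T$, so $\langle w,\chi\circ v\rangle$ and $\langle\nu y,\chi\circ v\rangle$ differ by at most $Z_3$. Together with (5.6), this proves (5.3). $\square$

Now let $\xi$ be a $(k,\beta,\rho)$-noise on $X$, and put $y=(\xi-\rho)/2$. Expanding the product and using (2.1), we get $|\mathbf Ey_S|\le\beta\rho^k$ for $|S|=k$. Therefore

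$$\mathbf E\Lambda(\nu y)\le\beta\rho^k\Lambda(\nu)\le C\beta\rho^k .$$

Recall that $|X|=(1+o(1))pN$. By (5.3) and Markov's inequality,

$$\operatorname{Prob}\Big\{\max_{g\in\Phi}|\mathbf D[(\xi-\rho)g]|>\rho/8\Big\}\le C\beta+\rho^{-k}N^{-\Omega(1)}. \tag{5.7}$$

Suppose that this event does not occur. Since $\Phi$ is closed under products, the correlation $\mathbf D[f\xi g]$ is within $\rho/8$ of $\rho\,\mathbf D[fg]$ for every $g\in\Phi$. It is thus at least $7\rho/8$ for $g=f$, and at most $\rho/2$ otherwise.

The best correlated member on $O(\rho^{-2}\log(|\Phi|/\delta))$ random points is then $f$, except with probability $\delta$. Taking $\beta=\delta=n^{-a-1}$ shows that $\operatorname{ind}(\Phi)\le k$. This completes the proofs of Theorems 5.1 and 2.1. $\square$

## 6 Applications

In this section $\mathbf D$ is uniform on $\{0,1\}^n$. All the learners run in polynomial time when $\epsilon$, $\delta$ and $\rho$ are at least inverse polynomial in $n$.

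### 6.1 *Polynomials over $\mathbb F_2$*

**Theorem 6.1** *For fixed $d\ge1$, let $\Phi$ consist of the functions $(-1)^{P}$, where $P$ is a polynomial of degree at most $d$ over $\mathbb F_2$. Then $\operatorname{ord}(\Phi)=2^d$ and $\operatorname{ind}(\Phi)=2^{d+1}$.*

PROOF. Reed's decoder [17] is an SQ algorithm. Suppose the terms of degree above $j$ have been found and subtracted. The coefficient of $\prod_{i\in I}x_i$, where $|I|=j$, is then the sum of the remaining polynomial over any subcube with free coordinates $I$. A random such subcube gives a $2^{j-n}$-smooth query of order $2^j$. Hence $\operatorname{ord}(\Phi)\le2^d$.

The Reed–Muller code of degree $d$ has relative distance $2^{-d}$ and dual distance $2^{d+1}$ [17]. So a uniform $g\in\Phi$ has $\mathbf Eg_S=0$ for $1\le|S|<2^{d+1}$. Lemma 2.3 with $h=0$ gives $\operatorname{ind}(\Phi)\ge2^{d+1}$. By (3.4), both bounds are equalities. $\square$

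### 6.2 *Weak Parity and the Harmonic Sieve*

In [13, Section 5], these two algorithms are written with polynomially many second order queries. The functionals are polynomially bounded and the tolerance is inverse polynomial. Both points of each pair are uniformly distributed, so the queries are $2^{1-n}$-smooth. After rescaling, Theorem 3.1 shows that both algorithms tolerate almost 4-wise independent persistent noise.

For Weak Parity, which finds the heavy Fourier coefficients, the number 4 is optimal. Let the target $f$ be a signed parity. Choose a uniformly random signed parity $g$, and answer each point by $f$ or by $g$ according to a fair coin. This noise has rate $1/4$ and is exactly 3-wise independent, but the resulting table is symmetric in $f$ and $g$.

### 6.3 *DNF*

For DNF itself one can do better than the Sieve. Fix $0<p<1/2$. Bshouty and Feldman [4] learn polynomial-size DNF efficiently from first order queries over product distributions in which each bit is 1 with probability $p$, $1/2$ or $1-p$. They deduce tolerance of independent persistent noise.

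Their queries are $(1-p)^n$-smooth, so DNF has order 1. By Theorem 3.1, it is learnable in polynomial time even when the persistent noise is only almost pairwise independent. By Theorem 4.1, every class which tolerates such noise can be learned from smooth first order queries.
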